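# Bounded Loss by Timing Alone: Re-solving without Thresholds for Network Revenue Management

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study quantity-based network revenue management with Poisson arrivals, horizon $T$, and capacities $bT$ for a fixed vector $b$. The standard re-solving heuristic re-optimizes a deterministic linear program (DLP) and uses the solution as acceptance probabilities. If the DLP is degenerate, re-solving in every period can lose order $\sqrt T$, and existing remedies with bounded loss alter the probabilities. We leave the probabilities untouched and choose only *when* to re-solve. With ties in the DLP broken lexicographically, adaptively chosen times give $O(1)$ regret against the hindsight optimum for every network and every $b$. Times fixed in advance give $O((\log T)^{3/2})$ regret, and on a one-resource instance no fixed schedule achieves a lower order. The constants depend on $b$, and this is unavoidable: when the capacity of that instance is raised by about $10\sqrt T$, every timing rule has regret $\Omega(\sqrt T)$.

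## 1. Introduction

In the *network revenue management* (NRM) problem, a firm holds perishable stocks of several resources. Customers arrive at random, each offering a fixed price for a fixed bundle, and each must be accepted or rejected on arrival. An airline selling itineraries over a network of flights is the standard example. The optimal policy solves a dynamic program whose size is exponential in the number of resources, so attention has centered on heuristics and on how their revenue loss grows with the scale of the system.

A re-solving heuristic has two parts: the times at which it re-optimizes, and the rule that turns a solution into decisions. Bounded loss on degenerate instances has so far come from changing the second part. This paper determines what can be achieved with the first part alone.

### 1.1. Re-solving heuristics and degeneracy

The deterministic linear program (DLP) replaces demand by its mean. *Probabilistic allocation* accepts each class with probability equal to the fraction of its demand that the DLP accepts. Without re-solving, the loss is $O(\sqrt T)$ (Gallego and van Ryzin 1997). Reiman and Wang (2008) reduce this to $o(\sqrt T)$ with one re-solve at a triggered time; Li et al. (2024) record their rate as $O(T^{1/4+\epsilon})$. Jasin and Kumar (2012) obtain $O(1)$ loss for nondegenerate DLPs, by re-solving periodically or at successive midpoints of the remaining horizon.

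Bumpensanti and Wang (2020) show that re-solving in every period (FR) can lose $\Theta(\sqrt T)$ under degeneracy. Their policy IRT restores $O(1)$ loss, uniformly in the capacities. It combines a sparse schedule with thresholds that round extreme probabilities to 0 or 1. To separate the two ingredients they simulate IR, which is IRT without thresholds, and conclude that thresholding is the main cause of bounded loss.

That experiment tests one schedule. It leaves open how well the unrounded heuristic performs under its *best* schedule.

### 1.2. Main contributions

Call a heuristic *plain* if it always uses the unmodified probabilities from its latest DLP solution. We break ties in the DLP lexicographically and, except in the last result below, take capacities $bT$ with $b$ fixed.

First, we give a plain heuristic, Triggered Re-solving (TR), whose regret is $O(1)$ on every instance, degenerate or not (Theorem 1). To our knowledge, the best previous guarantee for a plain heuristic without nondegeneracy was that of Reiman and Wang. TR rests on two ideas. Postponing the first re-solve lets demand noise move the DLP away from degeneracy. Afterwards, by choosing which fluctuations to leave uncorrected, the firm can steer the DLP further away.

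Second, we find the exact worst-case rate for schedules fixed in advance. Deleting the midpoint re-solves that occur before about $\sqrt{T\log T}$ time remains gives regret $O((\log T)^{3/2})$ on every instance (Theorem 3). On the example of Bumpensanti and Wang, every fixed schedule has regret $\Omega((\log T)^{3/2})$, however many re-solves it uses (Theorem 2). We also show that the worst-case regret of IR is $\Theta(T^{5/12})$ (Proposition 2).

Third, we identify what timing cannot do. If the capacity may lie at a distance of order $\sqrt T$ from a degenerate value, every plain heuristic can lose $\Omega(\sqrt T)$ (Proposition 1). So altering the probabilities is necessary for a bound that is *uniform in capacity*, as IRT's is, but it is not necessary under proportional scaling.

Table 1 summarizes the rates. Upper bounds hold for each fixed instance, and lower bounds hold on the example of Section 3.

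**Table 1.** Regret of plain heuristics under proportional scaling.

| Re-solving times | Regret | Source |
|---|---|---|
| Every period (FR) | $\Theta(\sqrt T)$ | Bumpensanti and Wang (2020) |
| One triggered time | $O(T^{1/4+\epsilon})$ | Reiman and Wang (2008) |
| Schedule of IRT (IR) | $\Theta(T^{5/12})$ | Proposition 2 |
| Best fixed schedule | $\Theta((\log T)^{3/2})$ | Theorems 2 and 3 |
| Triggered times (TR) | $O(1)$ | Theorem 1 |

### 1.3. Other related work

Arlotto and Gurvich (2019), for one resource, and Vera and Banerjee (2021) obtain bounded regret by taking the action that the DLP favors. Banerjee and Freund (2025) and Li et al. (2024) reduce the number of solves that such rules need. None of these policies is plain. Li et al. (2026) obtain bounded loss under multinomial logit choice, also with a modified rule. Chen and Wang (2025) show that the unmodified certainty equivalent heuristic tolerates degeneracy for broad classes of continuous reward distributions, which exclude our model. Chen (2026) finds that fewer solves can earn more in a model with an endogenous Markov state.

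We borrow several ideas. The argument that waiting preserves the hindsight optimum (Lemma 5) adapts those of Reiman and Wang and of Bumpensanti and Wang, and the first trigger of TR is in the spirit of the former. Lemma 3 is a version of Jasin and Kumar's analysis, with an inverse dependence on the distance to degeneracy like that in Gupta (2024). Removing degeneracy by noise recalls smoothed analysis (Spielman and Teng 2004), although here the noise is the demand itself. The comparison of triggered and fixed times has a counterpart in control theory (Åström and Bernhardsson 2002).

### 1.4. Notation

**Time runs backward:** $t$ is the time remaining, and $\mathcal F_t$ is the history when $t$ remains. Norms are Euclidean. The letters $K$ and $\kappa$ denote large and small positive constants that may change from line to line. They depend on the instance $(A,r,\lambda,b)$ but not on $T$ or on the schedule. Throughout, $T$ is sufficiently large.

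## 2. Problem Formulation and Approximations

There are $m$ resources and $n$ classes. Class $j$ arrives as an independent Poisson process of rate $\lambda_j>0$, pays $r_j>0$, and uses the nonzero column $A_j$ of a matrix $A\ge0$. Let $\Lambda(t)$ be the vector of arrivals during the last $t$ time units. Let $c(t)$ be the remaining capacity and $\beta(t)=c(t)/t$ the *capacity ratio*.

### 2.1. Asymptotic framework and upper bounds

Unless stated otherwise, $c(T)=C=bT$, where $b\ge0$ is fixed. Define
$$\Phi(c,d)=\max\{r\cdot z:\ Az\le c,\ 0\le z\le d\}.$$
The DLP value is $\Phi(C,\lambda T)$, and the hindsight optimum is $\mathrm E\,\Phi(C,\Lambda(T))$. The *regret* $\mathrm{Reg}$ of a policy is the hindsight optimum minus its expected revenue. It bounds the loss against the optimal policy.

Among optimal solutions we select the lexicographically largest. This convention has no effect when the optimum is unique. Let $x(\beta)$ be the selected solution for $(c,d)=(\beta,\lambda)$. If $x(b)=0$, the hindsight optimum is zero, so we assume $x(b)\ne0$.

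### 2.2. Plain re-solving heuristics

**Definition 1.** A *plain heuristic* solves the DLP at time $T$ and at finitely many later stopping times. From a solve at $s$ until the next solve, it *approves* each class $j$ request independently with probability $x_j(\beta(s))/\lambda_j$. An approved request is accepted if capacity permits and is *blocked* otherwise. The heuristic has a *fixed schedule* if its solving times are deterministic. They may depend on $T$ and on the instance.

An *epoch* is the interval from one solve to the next, or to the end of the horizon. In an epoch that starts at $s$, let $N(s,t)$ count the requests approved between $s$ and $t$. The *surplus* is the amount by which they use less than planned:
$$\xi(s,t)=A\big[(s-t)\,x(\beta(s))-N(s,t)\big].$$
Our policies re-solve only on the grid $\mathcal G=\{T/2,T/4,\dots\}\cap[1,\infty)$. For $t\in\mathcal G$, let $\zeta_t$ be the surplus accumulated between $2t$ and $t$.

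## 3. Timing and Degeneracy

### 3.1. A degenerate example

The following instance is from Bumpensanti and Wang (2020).

**Example 1.** There is one resource and there are two classes, with $A=(1,1)$, $\lambda=(1,1)$ and $r_1>r_2$. The horizon is an integer and $C=T$.

At ratio $\beta$, class 1 is approved at rate $\min\{\beta,1\}$, and the two classes together at rate $\min\{\beta,2\}$. The initial ratio $\beta=1$ is degenerate.

The rest of this section is informal. Under a fixed schedule, a solve at ratio $1+\delta$ leads to regret of order at least $1/\delta$, provided that $\delta$ is small and enough time remains. The reason is that the ratio later falls below 1 with constant probability, after seats have been sold to class 2. FR makes such solves early, when $\delta$ is of order $T^{-1/2}$.

Suppose instead that the first re-solve occurs at $\tau\ll T$. By then the ratio is spread over a window of width $\sqrt T/\tau$. Averaging $1/\delta$ over this window gives about $(\tau/\sqrt T)\log T$. Waiting too long leaves seats unsold, which forces $\tau\gtrsim\sqrt{T\log T}$. Together these give $(\log T)^{3/2}$.

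Adaptive timing removes both factors. A trigger can wait until $\tau$ is of order $\sqrt T$ on typical paths. Moreover, when capacity binds and nothing is blocked,
$$\beta(t)=\beta(s)+\xi(s,t)/t .$$
An uncorrected surplus is therefore magnified as $t$ decreases, whereas a re-solve stops its growth. The firm can re-solve after an unfavorable fluctuation and let a favorable one grow. This matters in networks, where one resource may force a re-solve while another is still nearly degenerate.

## 4. A Plain Heuristic with Bounded Loss

### 4.1. Definition of the TR algorithm

Let $z$ be the selected solution for $(c,d)$, and put $g(c,d)=(z,\ d-z,\ c-Az)$. Then
$$Mg(c,d)=(c,d),\qquad M=\begin{pmatrix}A&0&I\\ I&I&0\end{pmatrix}.$$
Write $g(\beta)=g(\beta,\lambda)$, and let $S(\beta)$ be its support. The *margin* $\delta(\beta)$ is the minimum of 1 and the positive entries of $g(\beta)$.

The columns of $M$ in a support $S$ are linearly independent (Lemma 1). We associate two subspaces with $S$.

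- $V(S)$ is the span of the $A_j$ for which the coordinate $z_j$ belongs to $S$. Surpluses lie in this space.
- $W(S)$ is the set of $v\in\mathbb R^m$ such that $(v,0)=Mg'$ for some $g'$ supported in $S$. We write $g'=D_Sv$.

We call $S$ *stable* if $V(S)\subseteq W(S)$. A nondegenerate solution has $W(S)=\mathbb R^m$, so its support is stable.

Put $S_0=S(b)$, $\delta_0=\delta(b)$ and $V=V(S_0)$. We call $S$ *steerable* if $S\supseteq S_0$, $V\subseteq W(S)$, and some $v\in V$ makes $D_Sv$ positive on $S\setminus S_0$.

The algorithm uses the following constants.

- $L\ge1$ is a Lipschitz constant of $g$ (Lemma 1) that also bounds the norm of every $D_S$.
- $\varepsilon>0$ satisfies $12L\varepsilon\le\delta_0$, and $b+v\ge0$ for all $v\in V$ with $\|v\|\le3\varepsilon$. This is possible because vectors in $V$ vanish wherever $b$ does.
- $\nu=\sum_j\lambda_j\|A_j\|^2$ and $R=\max\{1,2\sqrt\nu\}$.
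- For each steerable $S$, $u_S\in V$ is a fixed vector with $D_Su_S\ge1+6LR$ on $S\setminus S_0$.
- $U=6R+\max_S\|u_S\|$ and $Q=16LU/\delta_0$.
- $s_0\ge4Q^2$ is a sufficiently large constant, chosen in Appendix A.1.

**Algorithm 1: Triggered Re-solving (TR).**

1. *Wait.* Solve at $T$. Let $\tau$ be the first grid point with $\|\xi(T,\tau)\|\ge\varepsilon\tau$, or the last grid point if there is none. Re-solve at $\tau$ and set $S=S(\beta(\tau))$. If $\|\xi(T,\tau)\|\le3\varepsilon\tau$ and $S$ is steerable, go to Stage 2 with $s=\tau$. Otherwise go to Stage 3.

2. *Steer.* If $s<s_0$, go to Stage 3. Otherwise run a *trial*: at $t=s/2,s/4,\dots$, test whether
$$\|\zeta_t-\sqrt s\,u_S\|\le R\sqrt s\quad(t=s/2),\qquad\quad \|\zeta_t\|\le R\,(st)^{1/4}\quad(t<s/2).$$
   - If the test fails, the trial *fails*, and we re-solve at $t$. If $S(\beta(t))=S$ and $g(\beta(t))\ge g(\beta(\tau))/2$, repeat Stage 2 with $s=t$. Otherwise go to Stage 3.
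   - If the test passes and $t\le Q\sqrt s$, the trial *succeeds*. Re-solve at $t$ and go to Stage 3.
   - If the test passes and $t>Q\sqrt s$, proceed to the next $t$ without re-solving.

3. *Finish.* Re-solve at every remaining grid point.

The tests affect only the solving times, so TR is plain. It solves the DLP at most $1+\log_2T$ times.

### 4.2. Analysis of the TR policy

**Theorem 1.** *For every instance $(A,r,\lambda,b)$ with $C=bT$, the regret of TR is $O(1)$. The constant depends on the instance, including $b$, but not on $T$.*

The proof is in Appendix A.1. Waiting costs $O(1)$, because the decisions made before $\tau$ can almost always be completed to a hindsight optimum. At $\tau$ the support is steerable unless the surplus is unusually large or lies on one of finitely many hyperplanes in $V$. This holds even when $V$ is a proper subspace, so that noise cannot remove the degeneracy altogether.

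Each trial then succeeds with constant probability, and a success raises the margin to a constant. As a result, the chance of a failure at time $t$ decays as a power of $t/\tau$. This decay makes the losses summable over the grid.

### 4.3. Revisiting the degenerate example

The dependence on $b$ in Theorem 1 cannot be removed.

**Proposition 1.** *In Example 1 with capacity $C=T+\lceil10\sqrt T\rceil$, every plain heuristic has regret at least $\kappa\sqrt T$.*

At this capacity the initial solution already approves class 2 at a rate of order $T^{-1/2}$. No choice of times can turn that rate off during the first quarter of the horizon, except with small probability. The proof is in Appendix A.2.

## 5. Analysis of Fixed Schedules

### 5.1. Lower bound

**Theorem 2.** *In Example 1, every fixed schedule has regret at least $\kappa(\log T)^{3/2}$. More precisely, let $\tau$ be its first solving time in $(0,T/2]$, with $\tau=0$ if there is none. There is a constant $\gamma>0$ such that*
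$$\mathrm{Reg}\ \ge\ \begin{cases}\kappa\,T^{1/4},&\tau\le\gamma\sqrt{T\log T},\\[3pt] \kappa\,\dfrac{\tau}{\sqrt T}\log\dfrac{eT}{\tau},&\tau>\gamma\sqrt{T\log T}.\end{cases}$$

The proof, in Appendix B.1, uses the fact that under a fixed schedule the change in the capacity ratio is approximately normal. A fixed schedule therefore cannot steer.

### 5.2. Upper bound

For $\tau\in\mathcal G$, the *late midpoint* heuristic $\mathrm{LM}(\tau)$ solves at $T$ and then at $\tau,\tau/2,\tau/4,\dots$ within $\mathcal G$.

**Theorem 3.** *For every instance with $C=bT$ there is a constant $K_0$ such that, for all $\tau\in\mathcal G$ with $\tau\ge K_0\sqrt{T\log T}$, the regret of $\mathrm{LM}(\tau)$ is at most*
$$K\,\frac{\tau}{\sqrt T}\log\frac{eT}{\tau}.$$
*The smallest such $\tau$ gives regret $O((\log T)^{3/2})$.*

The proof is in Appendix B.2. By Theorem 2, the bound is tight on Example 1 for every such $\tau$. In particular, the full midpoint schedule ($\tau=T/2$) loses $\Theta(\sqrt T)$ there, and deleting about half of its re-solves makes the loss polylogarithmic. A firm that does not know $K_0$ can take $\tau$ of order $\sqrt T\log T$ and obtain $O(\log^2T)$.

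### 5.3. The IR policy

IR solves at the times $T^{(5/6)^u}$ for $u=0,\dots,\lceil\log\log T/\log(6/5)\rceil$.

**Proposition 2.** *The regret of IR is $O(T^{5/12})$ on every instance with $C=bT$, and $\Omega(T^{5/12})$ on Example 1.*

Bumpensanti and Wang prove the rate $O(T^{5/12})$ for their thresholded policy with a single re-solve. Without thresholds, the later re-solves of their schedule do not improve the exponent. The proof is in Appendix B.3.

## 6. Conclusion and Discussion

Under proportional scaling, the $\sqrt T$ loss of probabilistic allocation on degenerate instances is a consequence of its schedule. The best fixed schedule has worst-case regret $\Theta((\log T)^{3/2})$, and triggered times give $O(1)$. Only uniformity in capacity requires altering the probabilities.

We have not optimized the constants of TR. Its trials may succeed with small probability, so we make no claim about its performance at moderate horizons. Two questions remain: which degenerate networks force the rate $(\log T)^{3/2}$ on fixed schedules, and how the best adaptive regret varies with the distance of the capacity from a degenerate value.

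## Appendix A. Proofs for Section 4

Appendices A and B use the lemmas and notation of Appendix C, which can be read first.

### A.1. Proof of Theorem 1

In Steps 1–3 we condition on $\mathcal F_\tau$ and suppose that TR enters Stage 2. By Lemma 4, $S$ is stable and $g(\beta(\tau))\ge3\delta_0/4$ on $S_0$. So every trial starts with support $S$ and with $g\ge3\delta_0/8$ on $S_0$.

**Step 1: The outcome of a trial.** Suppose a trial that started at $s$ passes all its tests through time $t$. Since $1+\sum_{k\ge2}2^{-k/4}<6$,
$$\|\xi(s,t)-\sqrt s\,u_S\|\le6R\sqrt s,\qquad\text{and hence}\qquad\|\xi(s,t)\|\le U\sqrt s. \tag{1}$$

If the trial succeeds at $t$, then $Q\sqrt s/2<t\le Q\sqrt s$. By (1), $D_S\xi(s,t)/t\ge\sqrt s/t\ge1/Q$ on $S\setminus S_0$. Also $\|D_S\xi(s,t)\|/t\le2LU/Q=\delta_0/8$. Lemma 2(b) gives
$$\Delta(s,t)=0,\qquad S(\beta(t))=S,\qquad\delta(\beta(t))\ge\min\{\delta_0/4,\,1/Q\}.$$
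By Lemma 3, Stage 3 then has fluid loss at most $K$.

If the trial fails at $t$, then
$$\|\xi(s,t)\|\le(U+1)\sqrt t\,X_t. \tag{2}$$
For $t=s/2$ this follows from $\|\zeta_t\|\le\sqrt tX_t$. For $t<s/2$, failure gives $\|\zeta_t\|^2>\sqrt{st}$, so $\sqrt s\le\sqrt tX_t$. Then (2) follows from (1) at time $2t$.

**Step 2: Late failures are unlikely.** Condition on the start of a trial at $s$. Let $J=\{j:x_j(b)>0\}$ and write $u_S=\sum_{j\in J}\alpha_jA_j$. Fix $\eta>0$ with $\eta\sum_j\|A_j\|\le R/2$.

For $j\in J$, the approval rate $x_j$ lies in $[3\delta_0/8,\lambda_j]$. The central limit theorem holds uniformly over this range. So if $s_0$ is large enough, then with probability at least $\kappa$,
$$\big|(x_js/2-N_j(s,s/2))/\sqrt s-\alpha_j\big|\le\eta\quad\text{for all }j\in J.$$
The other classes add to $\zeta_{s/2}$ an independent vector with second moment at most $\nu s/2$. Its norm exceeds $R\sqrt s/2$ with probability at most $2\nu/R^2\le1/2$. Thus the first test passes with probability at least $\kappa/2$.

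Given that the trial reaches it, the test at $t=s2^{-k}$, $k\ge2$, fails with probability at most
$$\frac{\nu t}{R^2\sqrt{st}}\le\frac{2^{-k/2}}4.$$
These bounds sum to less than $1/2$. Hence a trial succeeds with probability at least a constant $q>0$.

Let $f$ be the failure time of the trial. For $0<\theta<1/2$,
$$\mathrm E\big[(s/f)^\theta;\ \text{failure}\big]\le1-q+(2^\theta-1)+\sum_{k\ge2}(2^{k\theta}-1)2^{-k/2}.$$
Fix $\theta>0$ so small that the right side is at most 1. Let $f_0=\tau$, and let $f_i$ be the time of the $i$th failure. The sequence equal to $(\tau/f_i)^\theta$ when the $i$th failure occurs, and to 0 otherwise, is a nonnegative supermartingale that starts at 1. The maximal inequality gives
$$\mathbb P(\text{some trial fails at }t\mid\mathcal F_\tau)\le(t/\tau)^\theta. \tag{3}$$

**Step 3: The fluid loss.** Let $\delta=\delta(\beta(\tau))$ and $\mathcal E_t=\{2L(U+1)Y_t\ge\delta\}$.

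Suppose a trial fails at $t$ and $\mathcal E_t$ does not occur. Apply Lemma 2(b) in turn to all trials so far, each of which failed. By (2), no coordinate of $g$ falls by more than $L(U+1)Y_t<\delta/2$ in total. So the trial has $\Delta=0$, and TR repeats Stage 2.

Suppose instead that a trial fails at $t$ and $\mathcal E_t$ occurs. Its $\Delta$ is at most $K\sqrt tX_t$, by Lemma 2(a) and (2). If TR now moves to Stage 3, the further loss is at most $K\sqrt t$, by Lemma 3.

The other two ways to enter Stage 3, by a success or with $s<s_0$, cost at most $K$. Lemma 2(c), Hölder's inequality with exponents $4,4,2$, and (3) and (8) now give
$$\ell_\tau\le K+K\sum_{t\in\mathcal G,\ t\le\tau}(t/\tau)^{\theta/4}\,\psi(t,\rho_\tau). \tag{4}$$
Here we replaced $\delta$ by $\rho_\tau$, using $\delta\ge\kappa\rho_\tau$ from Lemma 4.

If $\|\xi^0(\tau)\|\le3\varepsilon\tau$ but $S$ is not steerable, then $\rho_\tau=0$ and $\ell_\tau\le K\sqrt\tau=K\psi(\tau,0)$. So (4) holds whenever $\|\xi^0(\tau)\|\le3\varepsilon\tau$.

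**Step 4: Averaging.** If $\tau$ is the last grid point, then $\ell_\tau\le K$. For any other $u\in\mathcal G$, the event $\tau=u$ implies $\|\xi^0(u)\|\ge\varepsilon u$. We have
$$\psi(t,\rho)\le\sqrt t\,\sum_{k\ge0}4^{1-k}\,\mathbf 1\{\rho\le2^k/\sqrt t\}.$$
So for grid points $t\le u$, Lemma 6 gives
$$\mathrm E[\psi(t,\rho_u);\ \tau=u]\le K\frac u{\sqrt T}\min\Big\{1,\frac T{u^2}\Big\}=K\min\Big\{\frac u{\sqrt T},\frac{\sqrt T}u\Big\}.$$
Multiply by $(t/u)^{\theta/4}$ and sum over $t$, then over $u$. Both sums are bounded by geometric series. Thus the right side of (4) has expectation $O(1)$.

It remains to treat the complement of the event $G$ in Lemma 5. If $\tau=u$, then $\|\xi^0(2u)\|\le2\varepsilon u$. So $\{\tau=u\}\setminus G$ implies $\|\zeta_u\|>\varepsilon u$ or $\|\Lambda(u)-\lambda u\|>\varepsilon u$. By eighth moments, this has probability at most $Ku^{-4}$.

On this event, Lemma 5(a) gives $\ell^{\mathrm w}\le K(u+\|\zeta_u\|+\|\Lambda(u)\|)$, and the right side has $L^2$ norm at most $Ku$. When (4) does not apply, TR goes straight to Stage 3, so $\ell_\tau\le K\sqrt u$. By the Cauchy–Schwarz inequality these terms contribute at most $K/u$, which is summable over $\mathcal G$. Lemma 5 now gives $\mathrm{Reg}=O(1)$. ∎

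### A.2. Proof of Proposition 1

Let $a(u)\le2$ be the total approval rate at time $u$, and let $N(t)$ be the number of approvals between $T$ and $t$. The process $\Gamma(t)=\int_t^Ta(u)\,du-N(t)$ is a martingale as $t$ decreases, and its variance at $3T/4$ is at most $T/2$. By Doob's inequality, with probability at least $31/32$ we have $|\Gamma(t)|\le4\sqrt T$ for all $t\ge3T/4$.

On this event nothing is blocked before $3T/4$. With $\beta_0=C/T$,
$$t\,(\beta(t)-\beta_0)=\Gamma(t)-\int_t^T(a(u)-\beta_0)\,du.$$
Let $e=\sup_{t\ge3T/4}|\beta(t)-\beta_0|$. The rate $a(u)$ is the minimum of 2 and an earlier ratio, so $|a(u)-\beta_0|\le e$. Therefore $(3T/4)e\le4\sqrt T+(T/4)e$, that is, $e\le8/\sqrt T$. It follows that
$$1+2/\sqrt T\le\beta(t)\le1+19/\sqrt T\qquad(t\ge3T/4).$$

Implement approvals with independent uniform marks. Every class 2 request before $3T/4$ with mark below $2/\sqrt T$ is accepted on our event. The number of these requests is Poisson with mean $\sqrt T/2$. So with probability at least $1/2$, the policy accepts at least $\sqrt T/4$ class 2 requests before $3T/4$ and has $c(3T/4)\le3T/4+15\sqrt T$.

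Independently, $\Lambda_1(3T/4)\ge3T/4+16\sqrt T$ with probability at least $\kappa$. When both events occur, $\Lambda_1(T)-Z_1\ge\sqrt T$ and $C-Z_1\ge Z_2\ge\sqrt T/4$. The first term of (10) is then at least $(r_1-r_2)\sqrt T/4$. ∎

## Appendix B. Proofs for Section 5

### B.1. Proof of Theorem 2

Let $K_1$ and $\delta_1$ be the constants of Lemma 8.

**Case 1: $\tau\ge T/4$.** By (11), $1/T\le v(T,\tau)\le12/T$. By Lemma 7, with probability at least $\kappa$,
$$2K_1/\sqrt T\le\beta(\tau)-1\le3K_1/\sqrt T.$$
Lemma 8, applied at $\tau$, gives $\mathrm{Reg}\ge\kappa\sqrt T$, as required.

For the remaining cases, suppose $\tau<T/4$. Let $s>T/2$ be the last solving time before $\tau$. Then $v(T,s)\le2/T$, so Lemma 7 gives $|\beta(s)-1|\le4/\sqrt T$ with probability at least $1/2$.

On this event, the number $N$ of approvals between $s$ and $\tau$ is Poisson with mean $\mu=\beta(s)(s-\tau)\in[T/5,2T]$. Also $c(\tau)=(c(s)-N)^+$ and $|c(s)-\mu-\tau|\le\sqrt T$. By Stirling's formula, $\mathbb P(N=i)\ge\kappa\mu^{-1/2}e^{-(i-\mu)^2/\mu}$ for integers $i$ with $|i-\mu|\le\mu/2$. Hence there is a constant $K_2$ such that
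$$\mathbb P(c(\tau)=k)\ge\kappa\,T^{-1/2}e^{-K_2(k-\tau)^2/T}\qquad\text{for integers }k\in(\tau,\tau+T^{2/3}]. \tag{5}$$
Choose $\gamma$ with $25K_2\gamma^2=1/4$, and put $\tau_0=\gamma\sqrt{T\log T}$.

**Case 2: $\tau\le\tau_0$.** Summing (5) over $k\in[4\tau_0,5\tau_0]$ gives $\mathbb P(c(\tau)\ge4\tau_0)\ge\kappa T^{-1/4}$. With conditional probability at least $1/2$, at most $3\tau_0$ more customers arrive, so at least $\tau_0$ units go unsold. Total demand exceeds $T$ except with probability $e^{-\kappa T}$. The second term of (10) gives $\mathrm{Reg}\ge\kappa\tau_0T^{-1/4}\ge\kappa T^{1/4}$.

**Case 3: $\tau_0<\tau<T/4$.** Consider integers $k$ with $K_1\sqrt\tau\le k-\tau\le2K_1\sqrt T$. If $c(\tau)=k$, then $\delta=(k-\tau)/\tau$ satisfies
$$K_1/\sqrt\tau\le\delta\le2K_1/(\gamma\sqrt{\log T})\le\delta_1.$$
By Lemma 8 and (5),
$$\mathrm{Reg}\ge\frac\kappa{\sqrt T}\sum_k\frac\tau{k-\tau}\ge\kappa\frac\tau{\sqrt T}\log\frac{eT}\tau.$$
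The last expression increases with $\tau$, and at $\tau_0$ it has order $(\log T)^{3/2}$. ∎

### B.2. Proof of Theorem 3

Take $K_0$ from Lemma 5(c), so that $\mathrm E\,\ell^{\mathrm w}\le K$. The event $\|\xi^0(\tau)\|>3\varepsilon\tau$ has probability at most $KT^{-2}$, and on it $\ell_\tau\le K\sqrt\tau$. Off this event, Lemmas 3 and 4 give $\ell_\tau\le K\min\{\sqrt\tau,1/\rho_\tau\}$. By Lemma 6,
$$\mathrm E\min\{\sqrt\tau,1/\rho_\tau\}=\int_0^{\sqrt\tau}\mathbb P(\rho_\tau<1/z)\,dz\le K\int_0^{\sqrt\tau}\min\Big\{1,\frac\tau{z\sqrt T}\Big\}dz\le K\frac\tau{\sqrt T}\log\frac{eT}\tau.$$
Lemma 5 completes the proof. ∎

### B.3. Proof of Proposition 2

Put $\tau_u=T^{(5/6)^u}$. By Lemma 5(c) and Lemma 2(a,c),
$$\mathrm{Reg}\le K+K\sum_{u\ge1}(1+\sqrt{\tau_u})=O(T^{5/12}),$$
where the sum has $O(\log\log T)$ terms.

In Example 1, only class 1 is approved before $\tau_1$. By the central limit theorem, $\delta=\beta(\tau_1)-1$ lies in $[T^{-1/3},2T^{-1/3}]$ with probability at least $\kappa$. Lemma 8 then applies with $s=\tau_1$.

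The time $t'=T^{3/4}/3$ lies between $\tau_2=T^{25/36}$ and $\tau_1/2$. So
$$v(\tau_1,t')=(\tau_1-t')/t'^2\ge4T^{-2/3}\ge\delta^2.$$
The time $t$ of Lemma 8 is therefore at least $t'$, and $\mathrm{Reg}\ge\kappa T^{-1/3}t'\ge\kappa T^{5/12}$. ∎

## Appendix C. Lemmas

### C.1. General networks

For $y\ge0$, put $w=(r-A^\top y)^+$. By duality, $\Phi(c,d)=\min_{y\ge0}\{y\cdot c+w\cdot d\}$. We call a minimizer *dual optimal*.

**Lemma 1.**

*(a) Suppose $g'\ge0$, $Mg'=(c',d')$ and $\operatorname{supp}g'\subseteq\operatorname{supp}g(c,d)$. Then $g'=g(c',d')$, and every dual optimal solution for $(c,d)$ is dual optimal for $(c',d')$.*

*(b) The map $g$ is positively homogeneous and Lipschitz. The columns of $M$ in each of its supports are linearly independent.*

*Proof.* (a) Suppose $g''$ is feasible for $(c',d')$ and better than $g'$ in the lexicographic order of $(r\cdot z,z_1,\dots,z_n)$. For small $\eta>0$, the vector $g(c,d)+\eta(g''-g')$ is feasible for $(c,d)$ and better than $g(c,d)$. This is a contradiction. The dual statement is complementary slackness.

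(b) Homogeneity is clear. A lexicographic optimum is a vertex, which gives independence. By (a), $g$ is linear on the closed cone generated by the columns in any one support. Finitely many such cones cover the nonnegative orthant, so $g$ is Lipschitz. ∎

For each support $S=S(\beta)$, fix a dual optimal $y_S$. By Lemma 1(a), it is optimal for every ratio with that support.

Consider an epoch that starts at $s$, and a time $t$ in it or at its end. Write $\beta=\beta(s)$, $S=S(\beta)$, $\sigma=\beta-Ax(\beta)$, $N=N(s,t)$ and $\xi=\xi(s,t)$. Let $B$ count the requests blocked between $s$ and $t$. Then
$$c(t)=t\beta+(s-t)\sigma+\xi+AB. \tag{6}$$
Define
$$\Delta(s,t)=\Phi(t\beta,t\lambda)-\Phi(c(t),t\lambda)+y_S\cdot\xi+r\cdot B.$$
The *fluid loss* from a solve at $\tau$ is
$$\ell_\tau=\Phi(c(\tau),\tau\lambda)-\mathrm E[\text{revenue from }\tau\text{ on}\mid\mathcal F_\tau].$$

**Lemma 2.**

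*(a) If $t\beta+\xi\ge0$, then $B=0$. In all cases, $\|B\|$ and $\Delta(s,t)$ are at most $K(1+\|\xi\|)$.*

*(b) Suppose $t>0$, $S$ is stable, and $g(\beta)+D_S\xi/t$ is positive on $S$. Then $\Delta(s,t)=0$, $S(\beta(t))=S$, and $g(\beta(t))\ge g(\beta)+D_S\xi/t$.*

*(c) Suppose all solves lie in a finite deterministic set. Then $\ell_\tau$ is the conditional expectation, given $\mathcal F_\tau$, of the sum of $\Delta$ over the epochs from $\tau$ on.*

*Proof.* (a) If $t\beta+\xi\ge0$, then $c(s)-AN\ge0$, so all approved requests fit.

If resource $l$ blocks a request, then $c_l(t)<\max_jA_{lj}$. By (6), $(AB)_l\le\max_jA_{lj}+|\xi_l|$. Every blocked request uses a positive amount of such a resource, which bounds $\|B\|$.

Finally, $c(t)\ge(t\beta+\xi)^+$, and $\Phi$ is monotone and Lipschitz. This bounds $\Delta$.

(b) The vector $g(\beta)+D_S\xi/t$ is nonnegative, and $M$ maps it to $(\beta+\xi/t,\lambda)$. So $t\beta+\xi\ge0$ and $B=0$. By (6) and Lemma 1(a),
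$$g(\beta(t))=g(\beta)+D_S\xi/t+\tfrac{s-t}t\,(0,0,\sigma),$$
and this vector has support $S$. Thus $y_S$ is dual optimal at both ratios. Since $y_S\cdot\sigma=0$, we get $\Phi(c(t),t\lambda)-\Phi(t\beta,t\lambda)=y_S\cdot\xi$, so $\Delta=0$.

(c) We have
$$\Phi(c(s),s\lambda)-r\cdot(N-B)-\Phi(c(t),t\lambda)=\Delta(s,t)+(r-A^\top y_S)\cdot\big[(s-t)x(\beta)-N\big].$$
The last term has conditional mean zero by optional stopping. Sum over epochs. ∎

Suppose now that all re-solves lie in $\mathcal G$ and that $\tau$ is one of them. For grid points $t<\tau$, define
$$X_t=1+\frac{\|\zeta_t\|^2}t,\qquad Y_t=\sum_{u\in\mathcal G,\ t\le u<\tau}\frac{X_u}{\sqrt u}.$$
For all $t\ge1$ and $\delta\ge0$, define
$$\psi(t,\delta)=\sqrt t\,\min\Big\{1,\frac1{\delta^2t}\Big\},\qquad\text{so that }\psi(t,0)=\sqrt t.$$
Note that $\|\zeta_t\|\le\sqrt tX_t$. Given $\mathcal F_{2t}$, the vector $\zeta_t$ is a fixed linear image of independent centered Poisson variables with variances at most $\lambda_jt$. Hence
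$$\mathrm E[\|\zeta_t\|^8\mid\mathcal F_{2t}]\le Kt^4. \tag{7}$$
Minkowski's inequality gives $\mathrm E[Y_t^4\mid\mathcal F_\tau]\le K/t^2$. So for each constant $K'$,
$$\mathrm E[X_t^4\mid\mathcal F_\tau]\le K,\qquad\sqrt t\ \mathbb P(K'Y_t\ge\delta\mid\mathcal F_\tau)^{1/2}\le K\psi(t,\delta). \tag{8}$$

**Lemma 3.** *Suppose a heuristic solves at $\tau\in\mathcal G$ and afterwards exactly at the remaining grid points. Then $\ell_\tau\le K\sqrt\tau$. If $S(\beta(\tau))$ is stable, then also $\ell_\tau\le K/\delta(\beta(\tau))$.*

*Proof.* The last epoch has length less than 2 and contributes at most $K$. Every other epoch has $\Delta(2t,t)\le K\sqrt tX_t$. Summing expectations gives the first bound.

Now suppose the support is stable, and let $\delta=\delta(\beta(\tau))$. If $LY_t<\delta$, then Lemma 2(b) applies inductively to every epoch through time $t$, since no coordinate of $g$ falls by more than $LY_t$ in total. In that case $\Delta(2t,t)=0$. By the Cauchy–Schwarz inequality and (8), $\mathrm E[\Delta(2t,t)\mid\mathcal F_\tau]\le K\psi(t,\delta)$. The sum of these bounds over $\mathcal G$ is at most $K/\delta$. ∎

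Let $\xi^0(t)\in V$ be the surplus that accumulates between $T$ and $t$ if the initial probabilities are never changed. It equals $\xi(T,t)$ through the first re-solve.

We define a finite set $H$ of unit vectors in $V$. It contains one arbitrary such vector, and the following for each support $S$.

- If $V\not\subseteq W(S)$, it contains a unit vector in $V$ orthogonal to $V\cap W(S)$.
- If $V\subseteq W(S)$, it contains a unit normal in $V$ to the kernel of each functional $v\mapsto(D_Sv)_i$ that is not identically zero on $V$.

Put $\rho_t=\min_{h\in H}|h\cdot\xi^0(t)|/t$.

**Lemma 4.** *Every steerable support is stable. Suppose the first re-solve is at $\tau$ and $\|\xi^0(\tau)\|\le3\varepsilon\tau$. Then nothing is blocked before $\tau$, and $g(\beta(\tau))\ge3\delta_0/4$ on $S_0$. If also $\rho_\tau>0$, then $S(\beta(\tau))$ is steerable and $\delta(\beta(\tau))\ge\kappa\rho_\tau$.*

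*Proof.* Let $S$ be steerable and contain the coordinate $z_j$. If $x_j(b)>0$, then $A_j\in V\subseteq W(S)$. Otherwise the coordinate $d_j-z_j$ belongs to $S_0\subseteq S$. The two corresponding columns of $M$ differ by $(A_j,0)$, so again $A_j\in W(S)$. Hence $S$ is stable.

Put $v=\xi^0(\tau)/\tau$ and $\sigma=b-Ax(b)$. By the choice of $\varepsilon$, we have $b+v\ge0$, so nothing is blocked. Also $g(b+v)\ge3\delta_0/4$ on $S_0$. Thus $S=S(b+v)$ contains $S_0$, and (6) and Lemma 1(a) give
$$g(\beta(\tau))=g(b+v)+\tfrac{T-\tau}\tau\,(0,0,\sigma),\qquad S(\beta(\tau))=S.$$

The difference $g(b+v)-g(b)$ is supported in $S$, and $M$ maps it to $(v,0)$. So $v\in W(S)$ and the difference equals $D_Sv$. If $\rho_\tau>0$, the definition of $H$ then forces $V\subseteq W(S)$.

For $i\in S\setminus S_0$, we have $g_i(\beta(\tau))=(D_Sv)_i>0$. So $S$ is steerable. Each of these entries equals $|h\cdot v|$, for some $h\in H$, times one of finitely many positive constants. It is therefore at least $\kappa\rho_\tau$. Since $\rho_\tau\le3\varepsilon$, the bound on the margin follows. ∎

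**Lemma 5.** *Suppose the first re-solve $\tau$ takes finitely many values in $[1,T/2]$. Define the waiting loss*
$$\ell^{\mathrm w}=\Phi(C,\Lambda(T))-(\text{revenue before }\tau)-\Phi(c(\tau),\Lambda(\tau)).$$
*Then $\mathrm{Reg}\le\mathrm E\,\ell^{\mathrm w}+\mathrm E\,\ell_\tau$, and the following hold.*

*(a) $\ell^{\mathrm w}\le K(\tau+\|\xi^0(\tau)\|+\|\Lambda(\tau)\|)$.*

*(b) $\ell^{\mathrm w}\le0$ on the event $G=\{\|\xi^0(\tau)\|\le3\varepsilon\tau,\ \|\Lambda(\tau)-\lambda\tau\|\le\varepsilon\tau\}$.*

*(c) There is $K_0$ such that, for deterministic $\tau\ge K_0\sqrt{T\log T}$, we have $\mathbb P(G^c)\le KT^{-2}$ and $\mathrm E\,\ell^{\mathrm w}\le K$.*

*Proof.* The bound on the regret is Jensen's inequality for the concave function $\Phi(c(\tau),\cdot)$.

Let $y$ be any dual optimal solution for $(b,\lambda)$. Before $\tau$, classes with $r_j>y\cdot A_j$ are always approved, and classes with $r_j<y\cdot A_j$ never are. Hence
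$$y\cdot(C-c(\tau))+w\cdot(\Lambda(T)-\Lambda(\tau))-(\text{revenue before }\tau)=w\cdot B.$$
Weak duality then gives
$$\ell^{\mathrm w}\le w\cdot B+y\cdot c(\tau)+w\cdot\Lambda(\tau)-\Phi(c(\tau),\Lambda(\tau)). \tag{9}$$

(a) Take $y=y_{S_0}$ in (9), and use (6), $y\cdot\sigma=0$ and Lemma 2(a).

(b) On $G$ we have $B=0$. Since $4L\varepsilon<\delta_0$, the vector $g(b+\xi^0(\tau)/\tau,\ \Lambda(\tau)/\tau)$ is positive on $S_0$. Multiplying it by $\tau$ and adding $(T-\tau)(0,0,\sigma)$ gives $g(c(\tau),\Lambda(\tau))$, by Lemma 1(a). So a dual optimal $y$ for $(c(\tau),\Lambda(\tau))$ is also dual optimal for $(b,\lambda)$. With this $y$, the right side of (9) is zero.

(c) Poisson Chernoff bounds give $\mathbb P(G^c)\le Ke^{-\kappa\tau^2/T}$, which is at most $KT^{-2}$ if $K_0$ is large. The bound in (a) has $L^2$ norm at most $KT$. Apply (b) and the Cauchy–Schwarz inequality. ∎

**Lemma 6.** *For $t\in\mathcal G$ and $z\ge1/t$,*
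$$\mathbb P(\rho_t\le z)\le\frac{Kzt}{\sqrt T},\qquad\mathbb P\big(\rho_t\le z,\ \|\xi^0(t)\|\ge\varepsilon t\big)\le\frac{Kzt}{\sqrt T}\min\Big\{1,\frac T{t^2}\Big\}.$$

*Proof.* Split $[t,T]$ into two halves, each of length at least $T/4$. Then $\xi^0(t)$ is the sum of their independent surpluses.

Fix $h\in H$. Since $h\in V$, some class $j$ has $x_j(b)>0$ and $h\cdot A_j\ne0$. Condition on all approval counts except that of class $j$ in one half. The event $|h\cdot\xi^0(t)|\le zt$ confines this count to at most $Kzt$ integers. The count is Poisson with mean at least $\delta_0T/4$, so each value has probability at most $K/\sqrt T$. A union bound over $H$ gives the first claim.

If $\|\xi^0(t)\|\ge\varepsilon t$, then one half has a surplus of norm at least $\varepsilon t/2$. For each half this has probability at most $K\min\{1,T/t^2\}$. Condition on that half and apply the preceding argument to the other. ∎

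### C.2. The one-resource example

In Example 1, start from a state $(s,c)$, and let $Z_j$ be the number of class $j$ requests accepted from then on. Writing $\Lambda=\Lambda(s)$, we have
$$\Phi(c,\Lambda)-r\cdot Z=(r_1-r_2)\big(\min\{c,\Lambda_1\}-Z_1\big)+r_2\big(\min\{c,\Lambda_1+\Lambda_2\}-Z_1-Z_2\big). \tag{10}$$
Both terms are nonnegative. We call the conditional expectation of (10) the *regret from $s$*. Its mean is at most $\mathrm{Reg}$, because the hindsight solution may copy the decisions made before $s$.

Fix a schedule, one of its solving times $s$, and any $t\in(0,s)$. Let $s=t_0>\dots>t_{k-1}$ be the solving times in $(t,s]$. Put $t_k=t$, $\omega_i=t_{i-1}-t_i$ and $v(s,t)=\sum_{i=1}^k\omega_i/t_i^2$. As $t$ decreases from $s$ to 0, $v(s,t)$ increases continuously from 0 to $\infty$, and
$$\frac1t-\frac1s\le v(s,t)\le\frac{s-t}{t^2}. \tag{11}$$

**Lemma 7.** *Condition on $\beta(s)=1+\delta$ with $|\delta|\le1/4$, and write $v=v(s,t)$. For $z>0$,*
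$$\mathbb P(|\beta(t)-\beta(s)|>z)\le\frac{3v}{2z^2}+Kv.$$
*Along any sequence of schedules and times with $\delta\to0$, $v\to0$ and $t^2v\to\infty$, the variable $(\beta(t)-\beta(s))/\sqrt v$ converges in law to a standard normal.*

*Proof.* Let $\Pi_1,\dots,\Pi_k$ be independent unit-rate Poisson processes. Put $\tilde\beta_0=\beta(s)$ and
$$\tilde\beta_i=\tilde\beta_{i-1}+\frac{a_i\omega_i-\Pi_i(a_i\omega_i)}{t_i},$$
where $a_i$ is the projection of $\tilde\beta_{i-1}$ onto $[1/2,3/2]$. This is a martingale with variance at most $3v/2$. We can couple it to equal $\beta(t_i)$ as long as it stays in $[1/2,3/2]$. By Doob's inequality, it leaves that interval with probability at most $Kv$. Chebyshev's inequality gives the first claim.

Next, $\mathrm E|a_i-1|\le|\delta|+\sqrt{3v/2}$. So $\tilde\beta_k-\tilde\beta_0$ differs from
$$P=\sum_i\frac{\omega_i-\Pi_i(\omega_i)}{t_i}$$
by a martingale of variance $\sum_i\mathrm E|a_i-1|\,\omega_i/t_i^2=o(v)$. The terms of $P$ are independent. The logarithm of the characteristic function of $P/\sqrt v$ at $u$ is $-u^2/2+O(|u|^3/(t\sqrt v))$, which proves the second claim. ∎

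**Lemma 8.** *There are constants $K_1\ge1$ and $\delta_1>0$ with the following property. Suppose a fixed schedule solves at $s$ with $\beta(s)=1+\delta$, where $K_1/\sqrt s\le\delta\le\delta_1$. Define $t$ by $v(s,t)=\delta^2$. Then $t\ge1/(2\delta^2)$, and the regret from $s$ is at least $\kappa\delta t\ge\kappa/(2\delta)$.*

*Proof.* By (11), $1/t\le\delta^2+1/s\le2\delta^2$. So $t^2v(s,t)\ge1/(4\delta^2)$. Let $2p$ be the probability that a standard normal variable is below $-2$. By Lemma 7, if $\delta_1$ is small enough, then $\beta(t)\le1-\delta$ with probability at least $p$.

Independently, $\Lambda_1(t)\ge t-\delta t/2$ with probability at least $1/2$, by Chebyshev's inequality if $\delta^2t\ge8$. In general this follows because the median of a Poisson variable is at least its mean minus 1, and $\delta t/2\ge1/(4\delta)\ge1$ for $\delta_1\le1/4$. When both events occur,
$$\Lambda_1(s)-Z_1\ge\Lambda_1(t)-c(t)\ge\delta t/2.$$

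Finally, Chebyshev's inequality gives $\mathbb P(\Lambda_1(s)>c(s))\le1/(\delta^2s)\le1/K_1^2$. Choose $K_1$ so that this is at most $p/4$. Then, with probability at least $p/4$, the first term of (10) is at least $(r_1-r_2)\delta t/2$. ∎
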